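# Inner Approximations of Completely Positive Reformulations with Gaussian Equality Constraints: Size versus Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inner approximation of Burer's completely positive reformulation can be infeasible even when the underlying quadratic program is feasible. We ask how many equality constraints an inner approximation can absorb if it is chosen before the data are seen. We consider programs with $n$ nonnegative continuous variables and $m$ equality constraints whose data are independent standard Gaussian variables. Among inner approximations with a semidefinite representation of size at most $s$, with auxiliary variables allowed, the largest $m$ for which feasibility can hold with probability at least $1/2$ is
$$\Theta\left(\frac{n}{\ln(2n/\ln s)}\right)$$
for all large $n$ and all $2n+1\le s\le 2^n$. Thus an explicit cone of size $2n+1$ absorbs on the order of $n/\ln n$ constraints, and size $\exp(n^{0.99})$ gains only a constant factor. The program itself typically remains feasible up to about $n/2$ constraints. The upper bound on $m$ uses a recent theorem of Pelleriti and Pokutta on positive semidefinite rank. We also show that representations with blocks of order at most $m$ are almost surely infeasible, whatever their size.

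**Key words:** Completely positive cone, inner approximations, random linear constraints, semidefinite extension complexity.

**AMS Subject Classifications:** 90C20, 90C22, 90C25, 60D05.

## 1 Introduction

Let $\mathcal{CP}^N$ denote the completely positive cone, which is the convex cone generated by the matrices $uu^T$ with $u\in\mathbb R^N_+$. By a theorem of Burer [5], the quadratic program
$$\text{(QP)}\qquad \min\{x^TQx+2c^Tx:\ Ax=b,\ x\ge0\},\qquad A\in\mathbb R^{m\times n},$$
is equivalent to a linear optimization problem over a slice of $\mathcal{CP}^{n+1}$. Substituting a tractable cone $\mathcal I\subseteq\mathcal{CP}^{n+1}$ gives an upper bound on the optimal value. Polyhedral [26], semidefinite [13], and second-order cone [10] hierarchies have been designed for this purpose.

The bound is of use only if the slice meets $\mathcal I$. Yıldırım [27] proved that this happens exactly when the slice meets the ray of a single generator of $\mathcal I$. Infeasible generators therefore cannot be combined into a feasible solution. He also showed that most levels of the uniform grid approximation are infeasible already for box constraints. His characterization suggests a quantitative question, which we have not found in the literature.

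> How many equality constraints can one inner approximation of a given size absorb?

We study this question when the entries of $A$ and $b$ are independent standard Gaussian variables. The cone $\mathcal I$ may depend on $n$ and $m$, but not on the data. The benchmark is Wendel's theorem [25], by which (QP) is feasible with probability $2^{-n}\sum_{i\ge m}\binom ni$. Hence $\mathcal{CP}^{n+1}$ itself absorbs about $n/2$ constraints.

We prove three results for this model. Below, $c_*$ and $C_*$ are positive absolute constants.

First, a cone described by finitely many semidefinite blocks of order at most $m$ is almost surely infeasible (see Proposition 2.1). A polyhedral cone fails with one constraint, and a second-order cone representable one fails with two.

Second, for $1\le m\le c_*n$, we construct an inner approximation of size at most
$$(2n+1)\exp\big(n\exp(-c_*n/m)\big)$$
that is feasible with probability at least $1-2\exp(-c_*n/\ln n)$ (see Proposition 3.2).

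Third, for $1\le m\le n$, every inner approximation of size $s$ is feasible with probability at most
$$3s\exp\big(-n\exp(-C_*n/m)\big)$$
(see Proposition 4.2). The last two results together answer the question up to absolute constants for all sizes from $2n+1$ to $2^n$ (see Corollary 4.1).

Two lines of earlier work are related. Phase transitions for conic feasibility [2, 8] concern a given cone and a uniformly random subspace of its ambient space. In our setting the cone is to be designed, and the lifted constraints always select a face of $\mathcal{CP}^{n+1}$. Lower bounds for semidefinite formulations [12, 15, 19] concern convex sets that must contain prescribed points. An inner approximation has no prescribed points. It may meet each face in a matrix of any rank, and it may miss most faces. We bridge this gap by showing that feasibility under random constraints forces an approximate copy of a large discrete cube (see Lemma 4.2). A suitable family of quadratic inequalities then lets us apply the rank theorem of [19].

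Section 2 sets up the model and treats small blocks. Section 3 contains the construction. Section 4 proves the matching bound for general inner approximations and gives its consequences, including one for standard quadratic programs with side constraints. We close with some remarks in Section 5.

### 1.1 Notation

We write $\mathcal S^k$ for the symmetric $k\times k$ matrices, $\mathcal S^k_+$ for the positive semidefinite ones, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The matrix $M_+$ is obtained from $M\in\mathcal S^k$ by setting its negative eigenvalues to zero. The all-ones vector is $e$, the unit vectors are $e_i$, and $[k]:=\{1,\dots,k\}$. Throughout, $N:=n+1$, the coordinates of $\mathbb R^N$ are numbered from $0$, and $[1;x]$ denotes vertical concatenation. A Gaussian vector or matrix has independent standard normal entries unless we say otherwise.

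A *representation* of a convex set expresses it as a linear image of the intersection of $\mathcal S^{s_1}_+\times\dots\times\mathcal S^{s_r}_+$ with an affine subspace. Its *size* is $s_1+\dots+s_r\ge1$, and the $s_i$ are its *block orders*. An *inner approximation* is a closed convex cone $\mathcal I\subseteq\mathcal{CP}^N$ that has a representation.

## 2 Burer's Reformulation with Random Constraints

Let $a_i^T$ be the rows of $A$. The feasible region $\mathcal F$ of Burer's reformulation of (QP) consists of the matrices
$$Y=\begin{bmatrix}1&x^T\\x&X\end{bmatrix}\in\mathcal{CP}^N\quad\text{with}\quad a_i^Tx=b_i,\quad a_i^TXa_i=b_i^2,\quad i\in[m].$$
Put $G:=[-b,\ A]$, which is a Gaussian $m\times N$ matrix. The constraints force the diagonal of $GYG^T$ to vanish, and hence $GY=0$. Conversely, $GY=0$ implies the constraints. Therefore
$$\mathcal F=\{Y\in\mathcal{CP}^N:\ Y_{00}=1,\ GY=0\}.\tag{1}$$
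For an inner approximation $\mathcal I$, define
$$p(\mathcal I,m):=\mathbb P(\mathcal F\cap\mathcal I\ne\emptyset),\qquad \bar p(\mathcal I,m):=\mathbb P(GY=0\text{ for some }Y\in\mathcal I\setminus\{0\}).$$
Then $p\le\bar p$, and both vanish for $m>n$. We will prove lower bounds for $p$ and upper bounds for $\bar p$.

We use the following standard facts, in which $g$ is a Gaussian vector of the appropriate dimension and $\tau\ge0$.

* **(G1)** A $1$-Lipschitz function of $g$ exceeds its mean by $\tau$ with probability at most $\exp(-\tau^2/2)$.
* **(G2)** (Gordon's inequality [8], combined with (G1).) Let $H$ be a Gaussian matrix, $Z$ a nonempty closed set of unit vectors, and $\|\cdot\|$ a norm with $\|\cdot\|\le\|\cdot\|_2$. With probability at least $1-\exp(-\tau^2/2)$,
$$\min_{u\in Z}\|Hu\|\ge\mathbb E\|g\|-\mathbb E\max_{u\in Z}g^Tu-\tau.$$
* **(G3)** (Šidák [23].) Centered jointly normal variables $\xi_i$ satisfy $\mathbb P(\max_i|\xi_i|\le\tau)\ge\prod_i\mathbb P(|\xi_i|\le\tau)$.
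* **(G4)** (Laurent and Massart [14, Lemma 1].) For a nonzero vector $\kappa\ge0$,
$$\mathbb P\Big(\sum_j\kappa_jg_j^2\le e^T\kappa-2\|\kappa\|_2\sqrt\tau\Big)\le\exp(-\tau).$$

Our first result says that large blocks cannot be avoided.

**Proposition 2.1** *If an inner approximation $\mathcal I$ has a representation whose block orders are all at most $m$, then $\bar p(\mathcal I,m)=0$.*

**Proof.** We use a theorem of Averkov [3, Corollary 3 and equation (9)] in the following dual form. If a closed convex cone in $\mathcal S_+^{r+1}$ contains $[1;x][1;x]^T$ for all $x$ in a nonempty open subset of $\mathbb R^r$, then each of its representations has a block of order at least $r+1$.

Suppose that $\bar p(\mathcal I,m)>0$, and let $r\ge m$ be the largest integer with $\bar p(\mathcal I,r)>0$. Let $H\in\mathbb R^{(r+1)\times N}$ and $x\in\mathbb R^r$ be Gaussian and independent. The kernel of $[-x,\ I]H$ is distributed as that of a Gaussian $r\times N$ matrix. By the maximality of $r$ and Fubini's theorem, we can fix $H$ with two properties:

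* No nonzero $Y\in\mathcal I$ satisfies $HY=0$.
* The set of $x$ such that $[-x,\ I]HY=0$ for some nonzero $Y\in\mathcal I$ has positive measure.

This set of $x$ is semialgebraic, so it has an interior point. For such $x$ and $Y$, the matrix $HYH^T$ is a positive multiple of $[1;x][1;x]^T$. The cone $H\mathcal IH^T$ is closed by the first property, and it has a representation with block orders at most $m\le r$. This contradicts Averkov's theorem. □

In particular, each fixed cone from [26] fails almost surely for $m\ge1$, and each fixed cone from [10] fails almost surely for $m\ge2$. The nonzero matrices in the cones of [13] are moment matrices of measures with a density. They are nonsingular, so these cones also fail for $m\ge1$ by (1).

## 3 A Family of Semidefinite Inner Approximations

We start from an *outer* approximation of the moment matrices of the cube, and shrink it toward the center of the orthant until it lies in $\mathcal{CP}^N$. The shrinking is done by a congruence. It therefore preserves rank one matrices, which is what allows the cone to meet the faces in (1).

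Fix an integer $0\le t\le n-1$. Let $\mathcal K_t$ consist of the matrices $M\in\mathcal S^N$ for which there is a family $M^\gamma\in\mathcal S^N_+$, indexed by the multisets $\gamma$ of at most $t$ elements of $[n]\times\{+,-\}$, such that $M^\emptyset=M$,
$$M^\gamma_{ii}\le M^\gamma_{00}\qquad\text{for all }\gamma\text{ and }i\in[n],\tag{2}$$
and, whenever $|\gamma|<t$ and $i\in[n]$,
$$M^\gamma=M^{\gamma+(i,+)}+M^{\gamma+(i,-)},\qquad M^\gamma e_i=\big(M^{\gamma+(i,+)}-M^{\gamma+(i,-)}\big)e_0.\tag{3}$$
This is a lift-and-project relaxation in the style of Lovász and Schrijver [17]. Define
$$K_t:=16\Big(1+\ln\frac n{t+1}\Big)^{1/2},\qquad R_t:=\begin{bmatrix}1&0\\e&K_t^{-1}I\end{bmatrix},\qquad\mathcal I_t:=R_t\,\mathcal K_t\,R_t^T.$$
The first member of the family is simply
$$\mathcal I_0=\{Y\in\mathcal S^N_+:\ Y_{ii}-2Y_{0i}+Y_{00}\le Y_{00}/K_0^2,\ \ i\in[n]\}.$$
Up to the constant, the inclusion $\mathcal I_0\subseteq\mathcal{CP}^N$ can be derived from the logarithmic approximation bound of Nemirovski, Roos, and Terlaky [18]. To handle all $t$, we need two finer estimates.

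### 3.1 Two Spectral Estimates

For $Q\in\mathcal S^n$, let $\omega(Q):=\max\{y^TQy:\|y\|_\infty\le1\}$.

**Lemma 3.1** *Suppose that $\omega(Q)\le1$ and that the rows of $V\in\mathbb R^{n\times n}$ have Euclidean norm at most $1$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $(V^TQV)_+$. Then*
$$\sum_{j=1}^n\min\{\lambda_j,\lambda_r\}\le4\ln(64n/r),\qquad r\in[n].$$

**Proof.** We may assume that $\lambda_r>0$. Put $\kappa_j:=\min\{\lambda_j,\lambda_r\}$ and $S:=e^T\kappa$. Since $S\ge r\lambda_r$, we have $\|\kappa\|_2^2\le\lambda_rS\le S^2/r$.

Let $f_j$ be orthonormal eigenvectors of $V^TQV$ for its positive eigenvalues $\lambda_j$, and let $y:=V\sum_jg_jf_j$ with $g$ Gaussian. Then $y^TQy=\sum_j\lambda_jg_j^2\ge\sum_j\kappa_jg_j^2$. By (G4),
$$\mathbb P(y^TQy\le S/2)\le\exp(-r/16).$$
Each $y_i$ has variance at most $1$, so $\mathbb P(|y_i|>\tau)\le\exp(-\tau^2/2)$. For $\tau^2:=2\ln(64n/r)$, fact (G3) gives
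$$\mathbb P(\|y\|_\infty\le\tau)\ge\big(1-r/(64n)\big)^n\ge\exp(-r/32).$$
Hence some $y$ satisfies both $\|y\|_\infty\le\tau$ and $y^TQy>S/2$. It follows that $S\le2\tau^2$. □

The next lemma is a change of density, obtained by a variational argument of the kind used by Lewis [16].

**Lemma 3.2** *If $\omega(Q)\le1$, there is a positive definite diagonal matrix $D$ of trace $1$ such that the eigenvalues $\beta_1\ge\dots\ge\beta_n$ of $(D^{-1/2}QD^{-1/2})_+$ satisfy*
$$\Big(\sum_{j\le r}\beta_j^2\Big)^{1/2}\le200\,n^{3/8}r^{1/8},\qquad 0\le r\le n.$$

**Proof.** For $d\ge e/n$, write $D=\operatorname{Diag}(d)$ and $B=D^{-1/2}QD^{-1/2}$. Choose $d\ge e/n$ to minimize the coercive function $\|B_+\|_F^2+2n\,e^Td$.

The map $B\mapsto\|B_+\|_F^2$ has gradient $2B_+$. The partial derivative of the objective with respect to $d_i$ is therefore $2n-2(B_+^2)_{ii}/d_i$. By optimality,
$$(B_+^2)_{ii}\le nd_i,\qquad\text{with equality if }d_i>1/n.\tag{4}$$
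Thus $V:=(nD)^{-1/2}B_+$ has rows of norm at most $1$, and $V^TQV=B_+^3/n$. Lemma 3.1 with $r=j$ shows that the $j$th eigenvalue $\hat\beta_j$ of $B_+$ satisfies
$$\hat\beta_j^3\le4(n/j)\ln(64n/j)\le20(n/j)^{9/8}.$$
Consequently $\hat\beta_j^2\le8(n/j)^{3/4}$ and $\sum_{j\le r}\hat\beta_j^2\le32n^{3/4}r^{1/4}$.

By (4), $e^Td\le1+\|B_+\|_F^2/n\le33$. Dividing $D$ by its trace multiplies each $\hat\beta_j$ by at most $33$, and $33\sqrt{32}<200$. □

### 3.2 Complete Positivity and Feasibility

**Proposition 3.1** *For $0\le t\le n-1$, the cone $\mathcal I_t$ is an inner approximation with a representation of size $(2n+1)\binom{2n+t}{t}$. It contains $[1;x][1;x]^T$ whenever $\|x-e\|_\infty\le1/K_t$.*

**Proof.** There are $\binom{2n+t}t$ multisets. Each contributes a block of order $n+1$ and $n$ scalar inequalities. The cone is closed because (3) implies $0\preceq M^\gamma\preceq M$. For $\|y\|_\infty\le1$, the matrices
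$$M^\gamma=\Big(\prod_{(i,\pm)\in\gamma}\frac{1\pm y_i}2\Big)[1;y][1;y]^T$$
satisfy (2) and (3). This proves the last assertion.

It remains to show that $\mathcal I_t\subseteq\mathcal{CP}^N$. By (2), $M^\gamma_{00}=0$ implies $M^\gamma=0$. Also, $R_t[1;y]\ge0$ whenever $\|y\|_\infty\le K_t$. It therefore suffices to prove that every $M\in\mathcal K_t$ with $M_{00}=1$ lies in the compact set
$$\operatorname{conv}\{[1;y][1;y]^T:\|y\|_\infty\le K_t\}.$$
Let $f(y)=[1;y]^TF[1;y]$ be nonnegative on $[-K_t,K_t]^n$, and write its quadratic part as $-y^TQy$. By separation, we need only show that $\langle F,M\rangle\ge0$.

If $\|\mu\|_\infty\le1$ and $\|w\|_\infty\le K_t-1$, then $0\le f(\mu+w)+f(\mu-w)=2f(\mu)-2w^TQw$. Hence
$$f(\mu)\ge(K_t-1)^2\omega(Q)\qquad\text{for }\|\mu\|_\infty\le1.\tag{5}$$
Each nonzero $M^\gamma$ can be written as
$$\frac{M^\gamma}{M^\gamma_{00}}=\begin{bmatrix}1&\mu^T\\\mu&\Sigma+\mu\mu^T\end{bmatrix},\qquad\|\mu\|_\infty\le1,\quad\Sigma\succeq0,\quad\Sigma_{ii}\le1,\tag{6}$$
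and the inner product of this matrix with $F$ is $f(\mu)-\langle Q,\Sigma\rangle$. If $\omega(Q)=0$, then $Q\preceq0$ and the claim follows by taking $\gamma=\emptyset$. Otherwise, scale $F$ so that $\omega(Q)=1$, and take $D$ from Lemma 3.2.

We now reduce the covariance by conditioning, following the global correlation method of Barak, Raghavendra, and Steurer [4]. Start at $\gamma=\emptyset$ and take $t$ random steps, moving from $\gamma$ to $\gamma+(i,\pm)$ with probability $D_{ii}M_{00}^{\gamma+(i,\pm)}/M^\gamma_{00}$. Let $\mu_\tau,\Sigma_\tau$ be the quantities in (6) after $\tau$ steps. By (3), the normalized matrices form a martingale, so
$$\langle F,M\rangle=\mathbb Ef(\mu_\tau)-\mathbb E\langle Q,\Sigma_\tau\rangle,\qquad0\le\tau\le t.\tag{7}$$

Fix $\gamma$ and $i$. Let $p_\pm$ be the conditional probabilities of the two signs, and let $\mu^\pm,\Sigma^\pm$ be the resulting values. Terms with $p_\pm=0$ are omitted. The second equation in (3) gives $p_+-p_-=\mu_i$ and
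$$\Sigma e_i=p_+(\mu^+-\mu)-p_-(\mu^--\mu).$$
By the first equation in (3) and the Cauchy–Schwarz inequality,
$$\Sigma-p_+\Sigma^+-p_-\Sigma^-=\sum_\pm p_\pm(\mu^\pm-\mu)(\mu^\pm-\mu)^T\succeq\Sigma e_ie_i^T\Sigma.$$
Thus each step lowers the expectation of $\operatorname{tr}(D\Sigma)$ by at least the expectation of $\operatorname{tr}(D\Sigma D\Sigma)$. Since $\operatorname{tr}(D\Sigma D\Sigma)\le\operatorname{tr}(D\Sigma)\le1$, telescoping yields $\sum_{\tau=0}^t\mathbb E\operatorname{tr}(D\Sigma_\tau D\Sigma_\tau)\le1$. Fix $\tau$ such that
$$\mathbb E\operatorname{tr}(D\Sigma_\tau D\Sigma_\tau)\le1/(t+1).\tag{8}$$

Let $r:=\lceil(t+1)^4/n^3\rceil\in[n]$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $(\Sigma_\tau^{1/2}Q\Sigma_\tau^{1/2})_+$. Put $Z:=D^{1/2}\Sigma_\tau^{1/2}$. For some orthogonal projector $P$ of rank at most $r-1$,
$$\sum_{j<r}\lambda_j=\langle D^{-1/2}QD^{-1/2},ZPZ^T\rangle.$$
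The matrix $ZPZ^T$ is positive semidefinite, has rank at most $r-1$, and has Frobenius norm at most $\|ZZ^T\|_F=\operatorname{tr}(D\Sigma_\tau D\Sigma_\tau)^{1/2}$. Von Neumann's trace inequality, Lemma 3.2, and (8) give
$$\mathbb E\sum_{j<r}\lambda_j\le200\,n^{3/8}(r-1)^{1/8}(t+1)^{-1/2}\le200.$$
By Lemma 3.1 with $V=\Sigma_\tau^{1/2}$, the remaining eigenvalues sum to at most $4\ln(64n/r)\le17+16\ln(n/(t+1))$. Therefore
$$\mathbb E\langle Q,\Sigma_\tau\rangle\le217+16\ln\frac n{t+1}\le(K_t-1)^2.$$
Together with (5) and (7), this gives $\langle F,M\rangle\ge0$. □

**Proposition 3.2**

*(i) If $0\le t\le n-1$ and $1\le m\le n/(36K_t^2)$, then $p(\mathcal I_t,m)\ge1-2\exp(-n/(72K_t^2))$.*

*(ii) There is an absolute constant $c_*>0$ such that, whenever $1\le m\le c_*n$, one of the cones $\mathcal I_t$ has size at most $(2n+1)\exp(n\exp(-c_*n/m))$ and satisfies $p(\mathcal I_t,m)\ge1-2\exp(-c_*n/\ln n)$.*

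**Proof.** For (i), apply (G2) to $A^T$, the unit sphere of $\mathbb R^m$, the norm $\|\cdot\|_1/\sqrt n$, and $\tau=\sqrt n/4$. Since $\sqrt m\le\sqrt n/96$, with probability at least $1-\exp(-n/32)$ we have $\|A^Tu\|_1\ge n/2$ for all unit vectors $u$. The left side is the support function of $A[-1,1]^n$. This set then contains the Euclidean ball of radius $n/2$ about the origin.

The vector $(b-Ae)/\sqrt N$ is Gaussian. By (G1), its norm is at most $\sqrt m+\sqrt n/(6K_t)\le\sqrt n/(3K_t)$ with probability at least $1-\exp(-n/(72K_t^2))$. In that case $K_t\|b-Ae\|_2\le n/2$.

When both events occur, $K_t(b-Ae)=Ay$ for some $y\in[-1,1]^n$. The point $x=e+y/K_t$ satisfies $Ax=b$, and $[1;x][1;x]^T\in\mathcal F\cap\mathcal I_t$ by Proposition 3.1.

For (ii), put $\rho:=\exp(1-n/(9216m))$ and $t:=\lfloor\rho n\rfloor$. If $c_*$ is small, then $\rho<1$. The inequality $t+1\ge\rho n$ gives $36K_t^2\le n/m$, so (i) applies, with $K_t^2\le256(1+\ln n)$. Finally, for small enough $c_*$,
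$$\ln\binom{2n+t}t\le\rho n\ln(9/\rho)\le n\sqrt\rho\le n\exp(-c_*n/m).\qquad\square$$

## 4 Limits of General Inner Approximations

We now show that no inner approximation improves on this construction by more than a constant factor in $m$. We first bound the size of convex sets that approximate the moment matrices of a cube. We then extract such a set from any inner approximation whose probability of feasibility is not too small.

### 4.1 Approximations of the Cube

A random string of signs is *$r$-wise uniform* if its restriction to any set of at most $r$ positions is uniformly distributed. Let $\operatorname{dist}(u,v)$ be the fraction of positions in which two strings differ. The positive semidefinite rank $\operatorname{rank}_{\rm psd}M$ of a nonnegative matrix is the least $r$ such that $M_{xy}=\langle A_x,B_y\rangle$ with $A_x,B_y\in\mathcal S^r_+$. We quote the following result.

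**Theorem 4.1 (Pelleriti and Pokutta [19, Example 1.2 and Corollary 3.6])** *There are absolute constants $c_1,c_2>0$ with the following property. Let $(u_x)$ and $(v_y)$ be finite families of sign strings of equal length. Suppose that each family is $2d$-wise uniform when its index is chosen uniformly, where $d\ge1$. If $0<\eta\le1$ and the matrix $M_{xy}=\operatorname{dist}(u_x,v_y)-\eta$ is nonnegative, then*
$$\eta\exp(c_1d\,\eta^{3/2})\le c_2(\operatorname{rank}_{\rm psd}M)^2.$$

We also use the factorization theorem ([9]; see also [19, Theorem 2.4]). If a convex set has a representation of size $s$, then any matrix of values, at points of the set, of affine functions that are nonnegative on the set has positive semidefinite rank at most $s+1$.

Our strings come from a sparse random system of Hadamard code constraints. Systems of this type go back to the sum-of-squares lower bounds of [11, 22, 24]. We need an additional property for real vectors, which is part (iii) of the next lemma.

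Let $q=4^r\ge64$ and $\Omega:=\mathbb F_2^{2r}$. Let $H_q\subset\{-1,1\}^\Omega$ consist of the $2q$ vectors $\pm((-1)^{c\cdot a})_{a\in\Omega}$ with $c\in\Omega$. Given a finite set $J$ and a map $\iota:J\times\Omega\to[\nu]$, an *assignment* is a pair $y=(\sigma,\chi)\in\{-1,1\}^\nu\times H_q^J$. Its string is
$$\psi(y)_{ja}:=\chi_{ja}\,\sigma_{\iota(j,a)},\qquad(j,a)\in J\times\Omega.$$

**Lemma 4.1** *Let $\nu\ge64^q$ and $d:=\lfloor\nu/64^q\rfloor$. There are a set $J$ with $\nu\le|J|\le16^q\nu$, a map $\iota$, and signs $\rho_{ja}$ with the following properties.*

*(i) Each element of $[\nu]$ has at most $2^{10q}$ preimages under $\iota$.*

*(ii) For a uniformly random assignment $y$, the string $\psi(y)$ is $2d$-wise uniform.*

*(iii) If $\sigma\in\mathbb R^\nu$ satisfies $\|\sigma\|_\infty\le\sqrt q/8$ and $\|\sigma\|_2^2\ge\nu/2$, then $\sum_a\rho_{ja}\sigma_{\iota(j,a)}\ge q/4$ for at least $8^{-q}|J|/4$ indices $j\in J$.*

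**Proof.** Start with $R:=16^q\nu$ indices $j$, and choose all $\iota(j,a)$ and $\rho_{ja}$ independently and uniformly. We describe three events, each of probability at least $3/4$.

Call $j$ *heavy* if some $\iota(j,a)$ has more than $2^{10q}$ preimages. By Markov's inequality, a given $j$ is heavy with probability at most $q(1+q16^q)2^{-10q}\le8^{-q}/16$. The first event is that at most $8^{-q}R/4$ indices are heavy.

Next, consider a set $S$ of $\ell\ge1$ positions. The product of the entries of $\psi(y)$ over $S$ has mean zero unless both of the following hold:

* Every element of $[\nu]$ has an even number of preimages in $S$.
* Each set $\{a:(j,a)\in S\}$ has even cardinality and sum zero.

By the second condition, each of these sets is empty or has at least four elements. So $S$ involves at most $\ell/4$ indices $j$. For $\ell\le2d$, the number of such sets $S$ is at most
$$\sum_{i\le\ell/4}\binom Ri2^{qi}\le(12\cdot2^qR/\ell)^{\ell/4}.$$
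By counting pairings of $S$, the first condition has probability at most $(\ell/\nu)^{\ell/2}$. The product of these two bounds is
$$(12\cdot32^q\ell/\nu)^{\ell/4}\le(24\cdot2^{-q})^{\ell/4}.$$
Its sum over $\ell\ge4$ is below $1/4$. The second event is that no set of size between $1$ and $2d$ satisfies both conditions. It implies (ii).

Finally, consider a triple consisting of $\varsigma\in\{-1,1\}^\nu$, an integer $\kappa\in[q]$, and a set $W\subseteq[\nu]$ with $|W|\ge2^{-\kappa}\nu$. Call $j$ *aligned* with this triple if $\rho_{ja}=\varsigma_{\iota(j,a)}$ for every $a$, and $\iota(j,a)\in W$ for at least $\lceil q/\kappa\rceil$ values of $a$. This has probability at least $2^{-q}2^{-\kappa\lceil q/\kappa\rceil}\ge8^{-q}$. The third event is that each triple has at least $8^{-q}R/2$ aligned indices. By the Chernoff bound, it fails with probability at most $q4^\nu\exp(-2^q\nu/8)<1/4$.

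Fix an outcome in all three events, and obtain $J$ by deleting the heavy indices. Then (i), (ii), and the bounds on $|J|$ hold.

For (iii), put $W_\kappa:=\{i:|\sigma_i|\ge\kappa/4\}$. Some integer $\kappa\ge1$ has $|W_\kappa|\ge2^{-\kappa}\nu$, since otherwise
$$16\|\sigma\|_2^2\le\sum_{\kappa\ge0}(2\kappa+1)|W_\kappa|\le6\nu.$$
The bound on $\|\sigma\|_\infty$ gives $\kappa\le q$. Take $W=W_\kappa$, and let $\varsigma$ be a sign vector of $\sigma$. At least $8^{-q}R/4$ aligned indices remain in $J$, and each satisfies
$$\sum_a\rho_{ja}\sigma_{\iota(j,a)}=\sum_a|\sigma_{\iota(j,a)}|\ge q/4.\qquad\square$$

Let $\mathcal B^k:=\operatorname{conv}\{xx^T:x\in[-1,1]^k\}$.

**Proposition 4.1** *There is an absolute constant $C_0\ge1$ with the following property. Let $K\ge1$, and let $\mathcal K\subseteq\mathcal S^k$ have a representation of size $s$. Suppose that $zz^T\in\mathcal K$ for all $z\in\{-1,1\}^k$, and that every element of $\mathcal K$ is within nuclear norm distance $k\exp(-C_0K^2)$ of $K^2\mathcal B^k$. Then*
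$$\ln s\ge k\exp(-C_0K^2)-C_0K^2.$$

**Proof.** Let $q=4^r$ satisfy $64K^2\le q<256K^2$. We take $C_0$ large enough that $\exp(-C_0K^2)\le2^{-20q}$. The claim is then trivial if $k<2^{11q}$. Otherwise, apply Lemma 4.1 with $\nu:=\lfloor k/32^q\rfloor$, so that $d=\lfloor k/2^{11q}\rfloor\ge1$.

For $a=(a',a'')\in\mathbb F_2^r\times\mathbb F_2^r$, let $\phi(a):=(-1)^{a'\cdot a''}$. This is a bent function [20]: it satisfies $\sum_a\phi(a)(-1)^{c\cdot a}=\pm\sqrt q$ for every $c\in\Omega$. Hence the orthogonal matrix $O$ with entries
$$O_{ca}:=q^{-1/2}\phi(a)(-1)^{c\cdot a}$$
maps every vector in $H_q$ to a sign vector.

Since $\nu+2q|J|\le k$, we can split $x\in\mathbb R^k$ into a block $\sigma\in\mathbb R^\nu$, blocks $w_j,\xi_j\in\mathbb R^\Omega$ for $j\in J$, and unused coordinates. For an assignment $y'=(\sigma',\chi')$, define the string
$$u(y')_{ja}:=\phi(a)\rho_{ja}\psi(y')_{ja}.$$
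These strings are also $2d$-wise uniform. Put $\pi_j:=(u(y')_{ja}\sigma_{\iota(j,a)})_{a\in\Omega}$ and $\lambda:=16^{-q}$. Define $F_{y'}\in\mathcal S^k$ by
$$x^TF_{y'}x=\frac1{4q|J|}\sum_{j\in J}\Big(\|w_j-\pi_j\|_2^2+\|\xi_j-Ow_j\|_2^2\Big)-\frac\lambda\nu\|\sigma\|_2^2.\tag{9}$$

We claim that
$$x^TF_{y'}x\ge-\lambda/2\qquad\text{for }\|x\|_\infty\le K.\tag{10}$$
This is clear if $\|\sigma\|_2^2<\nu/2$. Otherwise, apply Lemma 4.1(iii) to the vector $(\sigma_i'\sigma_i)_i$, using $K\le\sqrt q/8$. If $\chi'_j=\pm((-1)^{c\cdot a})_a$, then
$$(O\pi_j)_c=\pm q^{-1/2}\sum_a\rho_{ja}\,\sigma'_{\iota(j,a)}\sigma_{\iota(j,a)}.$$
So at least $8^{-q}|J|/4$ indices $j$ have $\|O\pi_j\|_\infty\ge\sqrt q/4$. For each of them,
$$1\le\sqrt q/8\le\|O\pi_j-\xi_j\|_2\le\|w_j-\pi_j\|_2+\|\xi_j-Ow_j\|_2,$$
and the $j$th summand in (9) is at least $1/2$. The first term of (9) is therefore at least $8^{-q}/(32q)$. The subtracted term is at most $\lambda q/64$, which is smaller. This proves (10).

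By Lemma 4.1(i) and $|J|\ge\nu$, the operator norm of $F_{y'}$ is at most $2^{10q}/\nu\le2^{15q+1}/k$. Hence (10) and the hypothesis give
$$\langle F_{y'},X\rangle\ge-\lambda/2-2^{-5q+1}\ge-3\lambda/4,\qquad X\in\mathcal K.\tag{11}$$

Given an assignment $y=(\sigma,\chi)$, let $z(y)$ have the blocks $\sigma$, $w_j=\chi_j$, and $\xi_j=O\chi_j$, with the unused coordinates equal to $1$. Then $z(y)$ is a sign vector. The slack of (11) at $z(y)z(y)^T\in\mathcal K$ is exactly
$$\operatorname{dist}\big(u(y'),\psi(y)\big)-\lambda/4.$$
Theorem 4.1 with $\eta=\lambda/4=2^{-4q-2}$ and the factorization theorem now yield
$$2\ln(s+1)\ge c_1k\,2^{-17q-4}-\ln(c_22^{4q+2}).$$
Since $q<256K^2$, the assertion follows for a large enough $C_0$. □

### 4.2 From Random Constraints to a Cube

Throughout this subsection, $1\le m\le n$, and
$$\alpha:=N/m,\qquad\Gamma:=768\alpha^2.$$
The next lemma produces a single linear map under which $\mathcal I$ approximately realizes every sign vector, whatever the ranks of its feasible solutions. Extracting a cube through the Sauer–Shelah lemma is in the spirit of Elton's theorem [6]. Here we first average over random groups of coordinates, which brings matrices of arbitrary rank close to matrices of rank one.

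**Lemma 4.2** *Let $k\ge1$ be an integer and $\delta:=512\alpha\Gamma\sqrt{k/N}$. Suppose that an inner approximation $\mathcal I$ satisfies*
$$\bar p(\mathcal I,m)>8\exp(-k/2)+6\exp(-m/(128\Gamma)).\tag{12}$$
*Then there are matrices $B,S\in\mathbb R^{k\times N}$, with $|B_{ji}|\le S_{ji}$ for all $j,i$, that have the following property. For every $z\in\{-1,1\}^k$, there are a matrix $U$ with $UU^T\in\mathcal I$ and vectors $v,w$ such that*
$$\|v\|_2=1,\qquad\|w\|_2\le9\sqrt\alpha,\qquad\|BU-zv^T\|_F^2+\|SU-ew^T\|_F^2\le\delta^2k.\tag{13}$$

**Proof.** *Step 1: a biased vector in the row space.* Let $\zeta:=Ge/\sqrt N$ and $P:=I-ee^T/N$. The vector $\zeta$ is Gaussian and independent of $GP$. Let $\xi$ be a standard normal variable independent of $G$. Then
$$h:=PG^T\zeta/\|\zeta\|_2+\xi e/\sqrt N$$
is a Gaussian vector in $\mathbb R^N$, and
$$G^T\zeta/\|\zeta\|_2=h+\theta e,\qquad\theta:=(\|\zeta\|_2-\xi)/\sqrt N.\tag{14}$$
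Put $L:=4\sqrt{\alpha\Gamma}$. We check that each of the following statements fails with probability at most $\varepsilon:=\exp(-m/(128\Gamma))$.

* (a) $\|\zeta\|_2\ge\sqrt m/2$.
* (b) The Euclidean distance from $h$ to $[-L,L]^N$ is at most $\frac14\sqrt{m/\Gamma}$.
* (c) $N\|x\|_2^2\le\Gamma\|x\|_1^2$ for all $x\in\ker G$.

For (a), use (G1) and $\mathbb E\|\zeta\|_2\ge\sqrt{2m/\pi}$.

For (b), the inequality $|h_i|-L\le h_i^2/(4L)$ bounds the expected distance by $\sqrt{3N}/(4L)\le\frac18\sqrt{m/\Gamma}$, and (G1) applies.

Statement (c) is a weak form of the Garnaev–Gluskin estimate [7]. Let $Z$ be the set of unit vectors with $\|x\|_1\le\sqrt{N/\Gamma}$, which we may assume nonempty. By Hölder's inequality and $\|x\|_{4/3}^2\le\|x\|_1\|x\|_2$,
$$\mathbb E\max_{x\in Z}g^Tx\le\mathbb E\|g\|_4\,(N/\Gamma)^{1/4}\le\sqrt N(3/\Gamma)^{1/4}=\sqrt m/4.$$
By (G2) with $\tau=\sqrt m/2$, the kernel of $G$ misses $Z$ with probability at least $1-\exp(-m/8)$.

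*Step 2: a correlation with independent weights.* Whenever possible, choose $Y\in\mathcal I$ with $GY=0$ and $e^TYe=N^2$. This is possible with probability $\bar p:=\bar p(\mathcal I,m)$. The choice can be made measurably, since $\mathcal I$ is semialgebraic. With probability at least $\bar p/2-3\varepsilon$, such a $Y$ exists, $\xi\le0$, and (a)–(c) hold. Consider such an outcome.

Let $U:=Y^{1/2}$, with rows $u_i^T$, and let $\bar u:=N^{-1}\sum_iu_i$. Then $GU=0$ and $\|\bar u\|_2=1$. Every vector in a completely positive decomposition of $Y$ is nonnegative and lies in $\ker G$. Summing (c) over these vectors gives
$$\sum_i\|u_i\|_2^2=\operatorname{tr}Y\le\Gamma N.\tag{15}$$

By (14), we have $N^{-1}\sum_ih_iu_i=-\theta\bar u$, where $\theta\ge1/(2\sqrt\alpha)$. Let $\varphi(x):=\min\{\max\{x,0\},L\}$. The numbers $\varphi(h_i)-\varphi(-h_i)$ are the coordinates of the projection of $h$ onto $[-L,L]^N$. Hence (b), (15), and the Cauchy–Schwarz inequality give
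$$\Big\|\frac1N\sum_i\big(\varphi(h_i)-\varphi(-h_i)\big)u_i\Big\|_2\ge\frac1{2\sqrt\alpha}-\frac1{4\sqrt\alpha}=\frac1{4\sqrt\alpha}.$$
Let $\mu:=\mathbb E\varphi(h_0)\le1/2$. One of the two vectors $N^{-1}\sum_i(\varphi(\pm h_i)-\mu)u_i$ must have norm at least $1/(8\sqrt\alpha)$.

We can therefore fix one sign, the same for all outcomes, and put $\varphi_i:=\varphi(\pm h_i)$, so that the following event $E$ has probability at least $\bar p/4-3\varepsilon/2$: the matrix $Y$ exists, (15) holds, and
$$v:=\frac1N\sum_i(\varphi_i-\mu)u_i\qquad\text{satisfies}\qquad\|v\|_2\ge\frac1{8\sqrt\alpha}.$$
Unconditionally, the $\varphi_i$ are independent, lie in $[0,L]$, and have mean $\mu$.

*Step 3: a random labeling.* Let $\ell:=4k$, and choose $z\in\{-1,1\}^\ell$ uniformly and independently of $(G,\xi)$. Given $(G,\xi,z)$, label the coordinates $i$ independently. For each $j\in[\ell]$, coordinate $i$ receives the label
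$$(j,z_j)\ \text{ with probability }\frac{\varphi_i}{2L\ell},\qquad(j,-z_j)\ \text{ with probability }\frac\mu{2L\ell}.$$
With the remaining probability it receives no label.

Given $z$ alone, the labels are independent, and every label has probability $\mu/(2L\ell)$. *The labeling is therefore independent of $z$.*

Let $P^\pm\in\mathbb R^{\ell\times N}$ have the entry $2L\ell/N$ in position $(j,i)$ if $i$ has the label $(j,\pm1)$, and zero otherwise. Put $B:=P^+-P^-$ and $S:=P^++P^-$. These matrices depend only on the labeling.

Now condition on $(G,\xi,z)$ in the event $E$. The $j$th row of $P^{z_j}U$ has mean $(v+\mu\bar u)^T$, and the $j$th row of $P^{-z_j}U$ has mean $\mu\bar u^T$. Each label has conditional probability at most $1/(2\ell)$. By (15), the expected squared distance of each of these $2\ell$ rows from its mean is at most
$$\Big(\frac{2L\ell}N\Big)^2\frac{\Gamma N}{2\ell}=\frac{2L^2\Gamma\ell}N.$$
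Put $w:=v+2\mu\bar u$. By the parallelogram law and Markov's inequality, with conditional probability at least $1/2$,
$$\|BU-zv^T\|_F^2+\|SU-ew^T\|_F^2\le\frac{16L^2\Gamma\ell^2}N=\frac{\delta^2k}{64\alpha}.$$
Dividing $U$, $v$, and $w$ by $\|v\|_2$ gives (13), for matrices $B,S$ with $\ell$ rows. The rescaled $U$ still satisfies $UU^T\in\mathcal I$.

*Step 4: all sign patterns.* Call a pair consisting of a labeling and a vector $z\in\{-1,1\}^\ell$ *good* if some $U,v,w$ with $UU^T\in\mathcal I$ satisfy (13). By (12), the random pair is good with probability at least $\bar p/8-3\varepsilon/4>\exp(-k/2)$. By independence, some fixed labeling is good for more than
$$2^\ell\exp(-k/2)\ge\sum_{i<k}\binom\ell i$$
vectors $z$, where the displayed inequality is Hoeffding's. By the Sauer–Shelah lemma [21], these vectors realize every sign pattern on some set of $k$ coordinates. Keep only the corresponding rows of $B$ and $S$. □

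We can now prove our main bound.

**Proposition 4.2** *There is an absolute constant $C_*$ such that, for $1\le m\le n$, every inner approximation $\mathcal I\subseteq\mathcal{CP}^{n+1}$ with a representation of size $s$ satisfies*
$$p(\mathcal I,m)\le\bar p(\mathcal I,m)\le3s\exp\big(-n\exp(-C_*n/m)\big).$$

**Proof.** Put $K:=10\sqrt\alpha$ and $a:=C_0K^2=100C_0\alpha$. Let $k:=\lfloor N\exp(-C_1\alpha)\rfloor$, and define $\delta$ as in Lemma 4.2. We choose the absolute constant $C_1$ so large that, for all $\alpha\ge1$,
$$6K\delta\le\exp(-a)\qquad\text{and}\qquad k/2\le m/(128\Gamma).\tag{16}$$
In particular, $\delta\le1$.

Let $C_2:=C_1+400C_0+1$ and $\Lambda:=N\exp(-C_2\alpha)$. Since $\alpha\le2n/m$, it suffices to prove that $\bar p\le3s\exp(-\Lambda)$ and to take $C_*=2C_2$. This is trivial if $\Lambda\le1$. So assume that $\Lambda>1$, which gives $k\ge\Lambda\exp(4a)$.

If (12) fails, then $\bar p\le14\exp(-k/2)\le\exp(-\Lambda)$, and we are done. Otherwise, take $B$ and $S$ from Lemma 4.2. With $\Pi:=I-ee^T/k$, define
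$$\mathcal J:=\{BYB^T:\ Y\in\mathcal I,\ \ e^TSYS^Te\le K^2k^2,\ \ \operatorname{tr}(\Pi SYS^T\Pi)\le\delta^2k\},$$
$$\mathcal K:=\mathcal J+\{E\in\mathcal S^k:\|E\|_*\le3\delta k\}.$$
The nuclear norm ball has a representation of size $2k+1$, so $\mathcal K$ has one of size $s+2k+3$. We verify the hypotheses of Proposition 4.1 using the inequality
$$\|(Z+E)(Z+E)^T-ZZ^T\|_*\le2\|Z\|_F\|E\|_F+\|E\|_F^2.\tag{17}$$

First, let $z\in\{-1,1\}^k$ and take $U,v,w$ as in (13). Then
$$\|U^TS^Te\|_2\le(9\sqrt\alpha+\delta)k\le Kk,\qquad\|\Pi SU\|_F^2\le\delta^2k.$$
Thus $BUU^TB^T\in\mathcal J$. By (17) with $Z=zv^T$, its nuclear norm distance from $zz^T$ is at most $3\delta k$. Hence $zz^T\in\mathcal K$.

Next, let $Y$ satisfy the constraints that define $\mathcal J$. Since $\mathcal I\subseteq\mathcal{CP}^N$, we can write $Y=\sum_lx^l(x^l)^T$ with $x^l\ge0$. Put $t_l:=e^TSx^l/k\ge0$. Then $\sum_lt_l^2\le K^2$ and, entrywise,
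$$|Bx^l|\le Sx^l=t_le+\Pi Sx^l.$$
Let $y^l$ be the projection of $Bx^l$ onto $[-t_l,t_l]^k$. We obtain
$$\sum_ly^l(y^l)^T\in K^2\mathcal B^k,\qquad\sum_l\|Bx^l-y^l\|_2^2\le\sum_l\|\Pi Sx^l\|_2^2\le\delta^2k.$$
By (17), the matrix $BYB^T$ is within distance $3K\delta k$ of $K^2\mathcal B^k$. By (16), every element of $\mathcal K$ is then within distance $6K\delta k\le k\exp(-a)$ of that set.

Proposition 4.1 and the inequality $s+2k+3\le s(2k+4)$ now give
$$\ln s\ge k\exp(-a)-a-\ln(2k+4).$$
Since $k\ge\Lambda\exp(4a)$ and $a\ge100$, we have $k\exp(-a)\ge\max\{k^{3/4},2\Lambda\}$ and $a+\ln(2k+4)\le k^{3/4}/2$. Therefore $\ln s\ge\Lambda$, and $\bar p\le1\le3s\exp(-\Lambda)$. □

### 4.3 Implications of the Bounds

#### 4.3.1 The Feasibility Threshold

Let $m^*(n,s)$ be the largest $m$ for which some inner approximation $\mathcal I\subseteq\mathcal{CP}^{n+1}$ of size at most $s$ satisfies $p(\mathcal I,m)\ge1/2$.

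**Corollary 4.1** *There are absolute constants $c',C'>0$ such that, for all sufficiently large $n$ and all $2n+1\le s\le2^n$,*
$$\frac{c'\,n}{\ln(2n/\ln s)}\le m^*(n,s)\le\frac{C'\,n}{\ln(2n/\ln s)}.$$

**Proof.** Put $R:=\ln(2n/\ln s)$, so that $1\le R\le\ln(2n)$.

If $p(\mathcal I,m)\ge1/2$, then $m\le n$, and Proposition 4.2 gives $n\exp(-C_*n/m)\le\ln(6s)\le2\ln s$. Hence $R\le C_*n/m+\ln4\le(C_*+2)n/m$. This is the upper bound.

For the lower bound, suppose first that $s<(2n+1)^2$. Then $R\ge\frac12\ln n$ for large $n$, and Proposition 3.2(i) with $t=0$ applies. Otherwise, use Proposition 3.2(ii) with $m=\lfloor c_*n/R\rfloor$. The resulting cone has size at most
$$(2n+1)\exp(n\exp(-R))=(2n+1)\sqrt s\le s.\qquad\square$$

For each fixed $0<\epsilon<1$, it follows that $m^*(n,s)=\Theta(n/\ln n)$ throughout the range $2n+1\le s\le\exp(n^{1-\epsilon})$. In this range the cone $\mathcal I_0$, which has one semidefinite block and $n$ linear inequalities, is optimal up to a factor that depends only on $\epsilon$.

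If $m=\lceil\epsilon n\rceil$ for a fixed $0<\epsilon<1/2$, then (QP) is feasible with probability tending to $1$ by Wendel's theorem. By Proposition 4.2, every inner approximation of size $\exp(o(n))$ is feasible with only exponentially small probability.

#### 4.3.2 Standard Quadratic Programs with Side Constraints

The same threshold occurs for bounded feasible regions. Consider
$$\min\{x^TQx:\ e^Tx=1,\ Gx=0,\ x\in\mathbb R^N_+\},$$
where $G$ is a Gaussian $m\times N$ matrix. Burer's reduced formulation (see [5] and [27]) has the feasible region
$$\{X\in\mathcal{CP}^N:\ e^TXe=1,\ GX=0\}.$$
An inner approximation $\mathcal I$ meets this region with probability exactly $\bar p(\mathcal I,m)$. Our upper bounds were proved for $\bar p$ and our lower bounds for $p\le\bar p$. Propositions 2.1, 3.2, and 4.2 and Corollary 4.1 therefore apply to this family without change.

## 5 Concluding Remarks

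For Gaussian equality constraints and cones chosen independently of the data, we determined up to absolute constants how many constraints an inner approximation of any size between $2n+1$ and $2^n$ can absorb. Polyhedral cones absorb none, and second-order cone representable ones absorb at most one. A single large semidefinite block raises the number to the order of $n/\ln n$, and a constant fraction of $n$ requires exponential size.

These results concern feasibility only. They do not bound the quality of the resulting upper bound on the optimal value, and they do not restrict schemes that adapt the cone to the constraints. We have also made no attempt to optimize the constants. It would be interesting to know whether $m^*(n,s)\ln n/n$ converges when $s$ is a fixed polynomial in $n$, and whether the limit depends on its degree.
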